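# A SHORT CONVERGENCE PROOF FOR THE FORWARD-BACKWARD AND BACKWARD-FORWARD ALGORITHMS IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Attouch, Peypouquet and Redont proved the convergence of the relaxed forward-backward and backward-forward algorithms for a solvable inclusion $0\in Ax+Bx$, where $A$ is maximally $(\gamma-\alpha)$-cohypomonotone, $B$ is $\beta$-cocoercive, the step size satisfies $0<\gamma<2\min\{\alpha,\beta\}$, and the relaxation parameters obey a Krasnoselskii-Mann condition. We give a short proof of this theorem, with the same hypotheses and all its conclusions. It rests on one inequality, obtained by adding the cocoercivity inequalities of the two steps. We test it at a stationary point, at the next iterate, and at a weak cluster point. The last test identifies the limit and also proves the strong convergence of the operator values. Averaged operators are not needed, and the proof quotes only Minty's theorem and the weak sequential compactness of closed balls.

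**KEYWORDS.** Monotone inclusion, forward-backward algorithm, backward-forward algorithm, cocoercive operator

**MSC:** 47H05, 47J25, 65K15, 90C25

## 1. INTRODUCTION

Forward-backward splitting goes back to Lions and Mercier [10] and Passty [14]. It approaches a zero of $A+B$ by an explicit step on $B$, an implicit step on $A$, and a relaxation. Taking the implicit step first gives the backward-forward algorithm, which Abbas and Attouch [1] analyzed when $A$ is a convex subdifferential. Attouch, Peypouquet and Redont [3] showed that the two methods play symmetric roles once $A$ is allowed to be cohypomonotone. Their main result [3, Theorems 3.2 and 3.4] holds under Assumption 1 below. It gives the weak convergence of the three sequences generated by each method, the strong convergence of the operator values, and the equations satisfied by the limits.

The usual proof, in the line of Combettes [6] and of the book [5], has four stages. Each step is shown to be an averaged operator. A composition rule is applied. The Krasnoselskii-Mann theorem, which rests on the demiclosedness principle, gives the weak convergence of the main sequence. Finally, a second estimate gives the strong convergence of the operator values. This is the route of [3]. Sharper composition rules are due to Ogura and Yamada [12] (see also [7]) and to Bartz, Dao and Phan [4], who cover cohypomonotone operators. They enlarge the range of the parameters, and are used in the same way.

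Three other works are close to this note. Davis and Yin [8] keep a remainder in an averagedness inequality in order to obtain the strong convergence of the forward evaluations. Aragón-Artacho and Torregrosa-Belén [2] prove the convergence of the Davis-Yin method without averagedness. That method contains both algorithms, but these two papers assume that the operators are monotone. For cohypomonotone $A$ in finite dimension, Tran-Dinh [16, Lemma 1] proves that the forward-backward and backward-forward residuals are cocoercive, with a remainder involving $B$. He applies this to accelerated stochastic methods.

Our aim is to replace the four stages by one inequality. The composition rule is proved by discarding a square (see [7, (2.5)] and [4, (16)]), and that square contains the information which the last stage has to recover. If one simply adds the cocoercivity inequalities of the two steps, the square appears at once, together with the relaxation bound of [3]. The resulting inequality holds at every test point. It can therefore be used at a weak cluster point *before* this point is known to be stationary, where it does the work of both the demiclosedness principle and the second estimate. The remaining ingredients are classical and are written out in full: two computations on Krasnoselskii-Mann iterations [9, 5], and Opial's uniqueness argument [13].

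Section 2 puts the algorithms in a common form and describes their stationary points. Section 3 contains the proof and compares it with earlier ones. Sections 4 and 5, on which the proof does not depend, treat the values of convex potentials and a larger range of parameters.

## 2. THE TWO ALGORITHMS

We work in a real Hilbert space $\mathscr H$, and write $\to$ and $\rightharpoonup$ for strong and weak convergence. The terminology is that of [3]. For $F:\mathscr H\rightrightarrows\mathscr H$ and $t\in\mathbf R$, the *Yosida approximation* $F_t$ is defined by

$$a\in F_t\,x\iff a\in F(x-ta).\tag{1}$$

For $\gamma>0$, the *resolvent* is $J_{\gamma F}=(I+\gamma F)^{-1}$. Since $x-\gamma a\in J_{\gamma F}x$ means $a\in F(x-\gamma a)$, we have $J_{\gamma F}=I-\gamma F_\gamma$.

The operator $F$ is *maximally $\rho$-cohypomonotone* when $F_\rho$ is maximally monotone. For $\mu>0$, a function $F:\mathscr H\to\mathscr H$ is *$\mu$-cocoercive* when

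$$\langle Fx-Fx',x-x'\rangle\ge\mu\|Fx-Fx'\|^2\qquad\text{for all }x,x'\in\mathscr H.$$

It is then $1/\mu$-Lipschitz continuous, by the Cauchy-Schwarz inequality.

Minty's theorem [11] states that $I+\alpha M$ is onto if $M$ is maximally monotone and $\alpha>0$. It serves only in the next lemma, to ensure that the algorithms are well defined. The lemma is the standard half of [3, Lemma 3.1], and we include its proof.

**Lemma 2.1.** *If $\alpha>0$ and $A$ is maximally $(\gamma-\alpha)$-cohypomonotone, then $A_\gamma$ is an $\alpha$-cocoercive function on $\mathscr H$.*

*Proof.* Put $M=A_{\gamma-\alpha}$. By (1), $a\in A_\gamma x\iff a\in M(x-\alpha a)$. Minty's theorem provides such an $a$ for every $x$. If also $a'\in A_\gamma x'$, the monotonicity of $M$ gives $\langle a-a',x-x'\rangle\ge\alpha\|a-a'\|^2$. In particular, $a$ is unique. □

### 2.1. A common form

Let $\gamma>0$, and suppose that $A_\gamma$ and $B$ are functions on $\mathscr H$. Given relaxation parameters $(\lambda_n)$ and a starting point, the two algorithms are

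$$\text{(FB)}\qquad y_n=x_n-\gamma Bx_n,\qquad z_n=J_{\gamma A}y_n,\qquad x_{n+1}=x_n+\lambda_n(z_n-x_n),$$

$$\text{(BF)}\qquad v_n=J_{\gamma A}u_n,\qquad w_n=v_n-\gamma Bv_n,\qquad u_{n+1}=u_n+\lambda_n(w_n-u_n).$$

Since $J_{\gamma A}=I-\gamma A_\gamma$, both have the form

$$y_n=x_n-Px_n,\qquad z_n=y_n-Qy_n,\qquad x_{n+1}=x_n+\lambda_n(z_n-x_n),\tag{2}$$

with $(P,Q)=(\gamma B,\gamma A_\gamma)$ for (FB), and $(P,Q)=(\gamma A_\gamma,\gamma B)$ for (BF). This is the symmetry found in [3, Theorem 2.2]. Indeed, (1) gives $(B_{-\gamma})_\gamma=B$, so replacing $(A,B)$ by $(B_{-\gamma},A_\gamma)$ exchanges $P$ and $Q$.

### 2.2. The stationary points

As is customary for alternating projections, call $(x,y)$ a *cycle* of $(P,Q)$ if

$$y=x-Px\qquad\text{and}\qquad x=y-Qy.$$

Given the first equation, the second one means $Px+Qy=0$. Clearly, $(x,y)$ is a cycle of $(P,Q)$ if and only if $(y,x)$ is a cycle of $(Q,P)$. The next lemma contains the part of [3, Proposition 2.3] that we need.

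**Lemma 2.2.** *In the setting of Subsection 2.1, $(x,y)$ is a cycle of $(\gamma B,\gamma A_\gamma)$ if and only if $x\in\operatorname{zer}(A+B)$ and $y=x-\gamma Bx$. In that case,*

$$x=J_{\gamma A}y,\qquad A_\gamma y+Bx=0,\qquad y\in\operatorname{zer}(B_{-\gamma}+A_\gamma).$$

*Proof.* Let $y=x-\gamma Bx$. By (1), $A_\gamma y=-Bx$ if and only if $-Bx\in A(y+\gamma Bx)=Ax$. This proves the equivalence. The two displayed equalities restate the second equation of a cycle. Finally, $Bx=B(y+\gamma Bx)$ means $Bx\in B_{-\gamma}y$, so $0=Bx+A_\gamma y\in B_{-\gamma}y+A_\gamma y$. □

## 3. CONVERGENCE: THE OPERATOR CASE

The hypotheses are exactly those of [3].

**Assumption 1.**

- $0<\gamma<2\min\{\alpha,\beta\}$.
- $A:\mathscr H\rightrightarrows\mathscr H$ is maximally $(\gamma-\alpha)$-cohypomonotone, and $B:\mathscr H\to\mathscr H$ is $\beta$-cocoercive.
- $A+B$ has a zero.
- With $\delta=\frac12+\frac1\gamma\min\{\alpha,\beta\}$,

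$$0\le\lambda_n\le\delta\ \text{ for all }n,\qquad \sum_{n}\lambda_n(\delta-\lambda_n)=+\infty.\tag{3}$$

We use three consequences. First, $\delta>1$. Second, $\gamma B$ and $\gamma A_\gamma$ are both $(\delta-\frac12)$-cocoercive, the latter by Lemma 2.1. Third, these two functions have a cycle in either order, by Lemma 2.2. Hence the following proposition applies to both algorithms.

### 3.1. Convergence of the common iteration

**Proposition 3.1.** *Let $\delta>1$, and let $P,Q:\mathscr H\to\mathscr H$ be $(\delta-\frac12)$-cocoercive functions that have a cycle. If $(x_n,y_n,z_n)$ and $(\lambda_n)$ satisfy (2) and (3), then there is a cycle $(x,y)$ of $(P,Q)$ such that*

$$z_n-x_n\to0,\qquad x_n\rightharpoonup x,\qquad Px_n\to Px,\qquad Qy_n\to Qy.\tag{4}$$

*Moreover, $y_n\rightharpoonup y$, $z_n\rightharpoonup x$ and $Pz_n\to Px$.*

*Proof.* Put $R\xi=P\xi+Q(\xi-P\xi)$, so that $R\xi=0$ if and only if $(\xi,\xi-P\xi)$ is a cycle. With $r_n=Rx_n=x_n-z_n$, the iteration reads $x_{n+1}=x_n-\lambda_nr_n$.

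Given a test point $\xi\in\mathscr H$, set

$$p_n=Px_n-P\xi,\qquad q_n=Qy_n-Q(\xi-P\xi),\qquad\text{so that}\qquad p_n+q_n=r_n-R\xi.$$

The cocoercivity of $P$ and $Q$ gives

$$2\langle p_n,\,x_n-\xi\rangle\ge(2\delta-1)\|p_n\|^2,\qquad 2\langle q_n,\,x_n-\xi-p_n\rangle\ge(2\delta-1)\|q_n\|^2.$$

Adding these and moving $2\langle p_n,q_n\rangle$ to the right, we get

$$2\langle r_n-R\xi,\,x_n-\xi\rangle\ \ge\ \delta\,\|p_n+q_n\|^2+(\delta-1)\,\|p_n-q_n\|^2.\tag{5}$$

We now make three choices of $\xi$.

*(a) A zero of $R$.* Here (5) gives $2\langle r_n,x_n-\xi\rangle\ge\delta\|r_n\|^2$, so

$$\|x_{n+1}-\xi\|^2=\|x_n-\xi-\lambda_nr_n\|^2\le\|x_n-\xi\|^2-\lambda_n(\delta-\lambda_n)\|r_n\|^2.$$

Thus $\ell(\xi)=\lim\|x_n-\xi\|^2$ exists for every zero $\xi$ of $R$. Since there is such a zero, $(x_n)$ is bounded and $\sum\lambda_n(\delta-\lambda_n)\|r_n\|^2<+\infty$. By (3), $\liminf\|r_n\|=0$.

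*(b) The next iterate.* For $\xi=x_{n+1}$, inequality (5) and $\delta\ge\lambda_n$ give

$$0\le2\lambda_n\langle r_n-r_{n+1},r_n\rangle-\lambda_n\|r_n-r_{n+1}\|^2=\lambda_n\big(\|r_n\|^2-\|r_{n+1}\|^2\big).$$

If $\lambda_n=0$, then $r_{n+1}=r_n$. So $\|r_n\|$ is nonincreasing, and $r_n\to0$ by (a).

*(c) A weak cluster point.* Let $\xi$ be the weak limit of a subsequence of $(x_n)$. Along this subsequence the left side of (5) tends to $0$, because $r_n-R\xi$ converges strongly and $x_n-\xi\rightharpoonup0$. Since $\delta>1$, both $p_n+q_n$ and $p_n-q_n$ tend to $0$. Hence

$$p_n\to0\ \text{ and }\ q_n\to0\ \text{ along the subsequence.}\tag{6}$$

As $R\xi=r_n-p_n-q_n$, it follows that $R\xi=0$.

Let $\xi'$ be another weak sequential cluster point. It is also a zero of $R$. Expanding $\|(x_n-\xi)+(\xi-\xi')\|^2$ along the subsequence above gives $\ell(\xi')=\ell(\xi)+\|\xi-\xi'\|^2$. The same holds with $\xi$ and $\xi'$ exchanged, so $\xi=\xi'$. The bounded sequence $(x_n)$ therefore converges weakly to a zero $x$ of $R$, and (6) holds along the whole sequence for $\xi=x$. This proves (4), with $y=x-Px$.

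The last assertions follow from (4), since $y_n=x_n-Px_n$ and $P$ is Lipschitz continuous. □

### 3.2. The forward-backward algorithm

**Theorem 3.2** ([3, Theorem 3.2]). *Under Assumption 1, for every sequence $(x_n,y_n,z_n)$ produced by (FB) there are $x,y\in\mathscr H$ such that:*

(i) $\|z_n-x_n\|\to0$;

(ii) $x_n\rightharpoonup x\in\operatorname{zer}(A+B)$, *and* $A_\gamma(x-\gamma Bx)+Bx=0$;

(iii) $Bx_n\to Bx$;

(iv) $z_n\rightharpoonup x$ *and* $Bz_n\to Bx$;

(v) $y_n\rightharpoonup y\in\operatorname{zer}(B_{-\gamma}+A_\gamma)$, *and* $B(J_{\gamma A}y)+A_\gamma y=0$;

(vi) $x=J_{\gamma A}y$ *and* $y=x-\gamma Bx$;

(vii) $A_\gamma y_n\to A_\gamma y=-Bx$.

*Proof.* Proposition 3.1, with $(P,Q)=(\gamma B,\gamma A_\gamma)$, gives a cycle $(x,y)$ and all the limits. Lemma 2.2 gives the two inclusions, item (vi), and $A_\gamma y+Bx=0$. Substituting (vi) into this last equality yields the equations in (ii) and (v). □

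### 3.3. The backward-forward algorithm

**Theorem 3.3** ([3, Theorem 3.4]). *Under Assumption 1, for every sequence $(u_n,v_n,w_n)$ produced by (BF) there are $u,v\in\mathscr H$ such that:*

(i) $\|w_n-u_n\|\to0$;

(ii) $u_n\rightharpoonup u\in\operatorname{zer}(B_{-\gamma}+A_\gamma)$, *and* $B(J_{\gamma A}u)+A_\gamma u=0$;

(iii) $A_\gamma u_n\to A_\gamma u$;

(iv) $w_n\rightharpoonup u$ *and* $A_\gamma w_n\to A_\gamma u$;

(v) $v_n\rightharpoonup v\in\operatorname{zer}(A+B)$, *and* $A_\gamma(v-\gamma Bv)+Bv=0$;

(vi) $u=v-\gamma Bv$ *and* $v=J_{\gamma A}u$;

(vii) $Bv_n\to Bv=-A_\gamma u$.

*Proof.* Proposition 3.1, with $(P,Q)=(\gamma A_\gamma,\gamma B)$, gives a cycle $(u,v)$ and all the limits. Then $(v,u)$ is a cycle of $(\gamma B,\gamma A_\gamma)$, and Lemma 2.2 gives the rest as before. □

The case of a maximally monotone $A$ corresponds to $\alpha=\gamma$.

### 3.4. Discussion

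3.4.1. *The role of the second square.* Steps (a) and (b) use only the first square in (5), which says that $R$ is $\delta/2$-cocoercive. This is equivalent to the averagedness of $(I-Q)\circ(I-P)$ used in [3]. It concerns only the sum $p_n+q_n$, whereas the theorem concerns $p_n$ and $q_n$ separately. Since $I-P$ need not be weakly continuous, even $y_n\rightharpoonup y$ is not a formal consequence of $x_n\rightharpoonup x$. The second square separates the two terms, and this is the only use of the strict inequality $\delta>1$.

3.4.2. *What is borrowed.* The theorems, and the symmetry between the algorithms, belong to [3]. Steps (a) and (b) are the classical Krasnoselskii-Mann computations, written for the residual. Passing to a weak limit in a cocoercivity inequality is a familiar way to prove demiclosedness, and the uniqueness argument is Opial's. Inequality (5) can be recovered, after rewriting, from the proofs of the composition rule in [7, 4] if no term is dropped. Its closest stated relative that we know of is [16, Lemma 1]. That lemma has one inequality for each algorithm, and its remainder, which involves $B$ alone, is obtained through an auxiliary parameter.

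Our contribution is the direct, symmetric derivation of (5), and the observation that the whole theorem follows from it by three substitutions.

3.4.3. *What is saved.* The table compares the proofs with their quoted results included. Numbers from [5] refer to its first edition.

| Task | Through averaged operators | Here |
|---|---|---|
| Each step is averaged | [5, Prop. 4.33], or [4, Props. 3.3, 3.8] | not needed |
| Averagedness as an inequality | [5, Prop. 4.25], or [4, Prop. 2.2] | not needed |
| Combining the two steps | [5, Prop. 4.32], or [4, Prop. 2.5] | one addition, giving (5) |
| Rescaling to a nonexpansive map | [5, Prop. 5.15], or [4, Prop. 2.9] | not needed |
| The residual tends to zero | Krasnoselskii-Mann theorem | (a) and (b) |
| Cluster points are stationary | demiclosedness principle | (6) |
| The cluster point is unique | Opial's argument | the same, written out |
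| Strong convergence of both operator values | second estimate and its consequence, [3, Thm. 3.2 (iii), (vii)] | already contained in (6) |

## 4. CONVERGENCE: CONVEX POTENTIALS

**Assumption 2.**

- $f:\mathscr H\to\mathbf R\cup\{+\infty\}$ is proper, lower semicontinuous and convex.
- $g:\mathscr H\to\mathbf R$ is differentiable with a $\beta$-cocoercive gradient, hence convex.
- $f+g$ has a minimizer.
- $0<\gamma<2\beta$, and (3) holds with $\delta=\frac12+\min\{1,\beta/\gamma\}$.

Put $A=\partial f$ and $B=\nabla g$. Then $A$ is maximally monotone [15], and the sum rule $\partial(f+g)=\partial f+\nabla g$ (see [5]) gives $\operatorname{zer}(A+B)=\operatorname{Argmin}(f+g)$. So Assumption 1 holds with $\alpha=\gamma$, and the limits $x$ and $v$ of Theorems 3.2 and 3.3 minimize $f+g$.

**Corollary 4.1** ([3, Theorems 4.2 (viii)–(x) and 4.3 (viii)]). *Under Assumption 2, the sequences of (FB) satisfy $g(x_n)\to g(x)$, $g(z_n)\to g(x)$ and $f(z_n)\to f(x)$. Those of (BF) satisfy $g(v_n)\to g(v)$ and $f(v_n)\to f(v)$.*

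*Proof.* We use a standard observation. Let $h$ be proper and convex, and let $s_n\in\partial h(\xi_n)$ and $s\in\partial h(\xi)$, with $\xi_n\rightharpoonup\xi$ and $s_n\to s$. Then

$$\langle s,\xi_n-\xi\rangle\le h(\xi_n)-h(\xi)\le\langle s_n,\xi_n-\xi\rangle,$$

so $h(\xi_n)\to h(\xi)$. For $h=g$, take $\xi_n=x_n$, $z_n$ or $v_n$. For $h=f$, note that (1) gives

$$A_\gamma y_n\in\partial f(z_n),\qquad A_\gamma y\in\partial f(x),\qquad A_\gamma u_n\in\partial f(v_n),\qquad A_\gamma u\in\partial f(v).$$

In all five cases, Theorems 3.2 and 3.3 supply the required limits. □

We do not revisit the other results of [3, Section 4], which concern descent when $\lambda_n\le1$ and a dual minimization problem when $\gamma\le\beta$.

## 5. FURTHER REMARKS: UNEQUAL CONSTANTS

The same proof covers a larger range of parameters if the two cocoercivity constants are kept distinct. For the weak convergence of the main sequence, this range already follows from [4, Propositions 2.5 and 2.9]. The identity used below is a form of [4, (16a)].

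**Proposition 5.1.** *Let $\alpha,\beta>0$. Theorems 3.2 and 3.3 remain true if, in Assumption 1, the condition on $\gamma$ and the value of $\delta$ are replaced by*

$$0<\gamma<2\sqrt{\alpha\beta},\qquad \delta=\frac{4\alpha\beta-\gamma^2}{2\gamma(\alpha+\beta-\gamma)}.$$

*Proof.* For either algorithm, $P$ is $\mu$-cocoercive and $Q$ is $\nu$-cocoercive, where $\mu,\nu$ are $\alpha/\gamma,\beta/\gamma$ in some order. Put $s=2\mu-1$ and $t=2\nu-1$. Since $\gamma<2\sqrt{\alpha\beta}\le\alpha+\beta$, we have $s+t>0$ and $\delta=1+\frac{st}{s+t}>0$. Adding the two cocoercivity inequalities now gives (5) with the right side

$$2\mu\|p_n\|^2+2\nu\|q_n\|^2+2\langle p_n,q_n\rangle=\delta\|p_n+q_n\|^2+\frac{\|sp_n-tq_n\|^2}{s+t}.$$

Steps (a) and (b) are unchanged. In (c), both $p_n+q_n$ and $sp_n-tq_n$ tend to $0$ along the subsequence, which gives (6) because $s+t\ne0$. The rest of the proof is the same. □

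For a maximally monotone $A$, the choice $\alpha=\gamma$ gives $0<\gamma<4\beta$ and $\delta=2-\gamma/(2\beta)$, the parameters of [4, Corollary 4.4].
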